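# Nearly Tight Size–Gap Trade-offs for Cost-Independent LP Relaxations of Deep-Discount Connected Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how small a linear programming relaxation of connected facility location with deep-discount cables can be. Friggstad, Rezapour, Salavatipour and Soto (Algorithmica 2019) gave a relaxation with constant integrality gap. For $n$ nodes, $N$ clients and a fixed cable catalogue, it can be written with $O(Nn^2)$ inequalities, none of which depends on lengths, opening costs, the core price or demands. We consider all relaxations with this independence property. Assume that the incremental cable costs are positive, that no cable type is redundant, and that a constant fraction of the nodes are facilities. We prove that every constant gap requires $\Omega(Nn^2)$ inequalities once $N$ and $n$ exceed a constant. For gaps $\alpha$ between a large constant and $\min\{\sqrt n,N\}/\mathrm{polylog}\,n$, we show that the smallest size is $Nn^2/\alpha^2$ up to polylogarithmic factors. The matching construction represents each integer solution by a point that is never more expensive, rather than by its incidence vector. The lower bounds allow both kinds of representation.

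**Keywords** Buy-at-bulk network design · Facility location · Integrality gap · Extended formulations

## 1 Introduction

We consider the design of a network with two layers. Clients send traffic to open facilities over access cables with economies of scale, and a core network joins the open facilities. The known strong relaxations give every client its own flow on every edge, which makes them large. We ask whether this size is necessary, and how much of it can be saved by accepting a larger gap.

In the *deep-discount connected facility location problem* (DDCFL) [6], we have a complete graph $(V,E)$ on $n$ nodes, a set $F$ of facilities containing a root $r$, and a set $D\subseteq V\setminus F$ of $N$ clients. A *catalogue* lists $K$ cable types, with integer fixed costs $0\le\sigma_1<\dots<\sigma_K$ and integer incremental costs $\delta_1>\dots>\delta_K\ge0$. An *instance* specifies the following integers:

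- metric lengths $c_e\ge0$;
- opening costs $\mu_i\ge0$;
- demands $d_j>0$;
- a core price $M>\sigma_K$.

A *solution* opens a set of facilities including $r$, joins them by a core tree, and gives each client a path to an open facility. Each edge of a path is assigned a cable type, and that cable is installed on the edge. As in [6], the types are nondecreasing along each path.

Let $y$ and $z$ be the incidence vectors of the open facilities and of the core. Let $x_e$ be the total fixed cost of the cables installed on $e$. Set $f^j_e=\delta_k$ if client $j$ uses type $k$ on $e$, and $f^j_e=0$ if it does not use $e$. The cost of the solution is

$$\mu\cdot y+M\,c\cdot z+c\cdot x+\sum_{j\in D}d_j\,c\cdot f^j. \tag{1}$$

The case $K=1$, $\sigma_1=0$, $\delta_1=1$ is classical connected facility location (ConFL). It is also the buy-at-bulk problem with a single cable of unit capacity.

**Definition 1** Fix $V,F,D,r$ and the catalogue. A *cost-independent relaxation* is a polyhedron $P$ in variables $(y,z,x,f)$ and any auxiliary variables, such that:

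1. the variables $y,z,x,f$ are nonnegative on $P$;
2. every solution has a *representative* in $P$, that is, a point whose value (1) is at most the cost of that solution in every instance.

The *size* of $P$ is the number of inequalities in its description; equations are not counted. It has *gap* at most $\alpha\ge1$ if, in every instance, the optimum is at most $\alpha$ times the minimum of (1) over $P$.

An ordinary relaxation, which contains all integer solutions, satisfies condition 2. We use the weaker condition so that a relaxation may shortcut detours and rescale variables. Otherwise, the need to record every possible route would make it large for reasons of dimension alone.

The relaxation of (IP-DDCFL) in [6] is cost-independent. After its cut constraints are replaced by one flow per client, its size is $O(KNn^2)$.

### Previous Work

Talwar [18] proved a constant integrality gap for single-sink buy-at-bulk. Bley and Rezapour [2] gave a constant-factor approximation for the connected facility location version. Friggstad et al. [6] bounded the gap of (IP-DDCFL) by 234, and obtained a bound of $O(K)$ for the unconnected variant DDFL. Zhao and Xiao [20] have since found a constant-factor approximation for the unconnected problem.

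The appendix of [6] examines a model whose core constraints do not refer to individual clients, and shows that its gap is unbounded. That example excludes one formulation. It is the starting point of our lower bounds, which apply to all cost-independent formulations.

Lower bounds on LP size go back to Yannakakis [19]. They were extended to approximations by Braun et al. [3, 4] and by Chan et al. [5]. The results closest to ours concern the spanning tree polytope. Pokutta [14] proved a cubic bound for its symmetric formulations, and also studied symmetric approximations. Pelleriti and Pokutta [12] proved that its extension complexity is $\Omega(n^3/\log^7n)$. We know of no earlier matching bounds on size as a function of the gap for ConFL or its buy-at-bulk versions.

### Our Results

Our first result shows that, for fixed $K$ and $|F|=\Omega(n)$, the size of the LP in [6] cannot be reduced by more than a constant factor. This remains so if 234 is replaced by any other constant. Throughout, $m=\lfloor(|F|-1)/2\rfloor$.

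**Theorem 1** *Let $\delta_K>0$ and $t=\lceil8\alpha\rceil$, and suppose that $N\ge t^3$ and $m\ge4t$. Every cost-independent relaxation of DDCFL with gap at most $\alpha$ has size at least $Nm^2/(2t^5)-1$.*

Our main result gives the correct dependence on the gap, at the price of logarithmic factors.

**Theorem 2** *There is an absolute constant $c_0>0$ with the following property. If $\delta_K>0$ and $1\le\alpha\le c_0\min\{\sqrt{|F|},N\}/\log^3n$, then every cost-independent relaxation of DDCFL with gap at most $\alpha$ has size*
$$\Omega\!\left(\frac{N|F|^2}{\alpha^2\log^7n}\right).$$

One might expect the correct denominator to be $\alpha$, the saving obtained by merging $\alpha$ clients into one commodity. However, a second factor of $\alpha$ can be saved by confining the flows to a fixed sparse graph, and the two losses in the gap do not multiply.

Call a catalogue *irredundant* if the break-even loads $\theta_k=(\sigma_k-\sigma_{k-1})/(\delta_{k-1}-\delta_k)$ satisfy $\theta_2\le\dots\le\theta_K$. This can be arranged by deleting the types that are never cheapest.

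**Theorem 3** *There is an absolute constant $\alpha_0$ with the following property. For every irredundant catalogue and every $\alpha_0\le\alpha\le N$, DDCFL has a cost-independent relaxation with gap at most $\alpha$ and size*
$$O\!\left(KNn+\frac{KNn^2\log^5n}{\alpha^2}\right).$$

Thus, when $K$ is fixed, $|F|=\Omega(n)$, and Theorems 2 and 3 both apply, the optimal size is $Nn^2/\alpha^2$ up to polylogarithmic factors. The lower bounds need no symmetry or complexity assumption, and they already hold for ConFL. They do not apply to LPs whose constraints are chosen after the instance is known.

We prove Theorems 1 and 2 in Sect. 2, and Theorem 3 in Sect. 3.

## 2 Lower Bounds

In the appendix example of [6], a client is served fractionally by $t$ co-located facilities, while the core reaches their location only to the extent $1/t$. We hide such a configuration at a random place among the facilities. Random planting followed by Fourier analysis is the approach of Chan et al. [5], and our use of random signs follows Sherstov's pattern matrices [16].

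### 2.1 From a Relaxation to a Factorization

Let $P$ be a cost-independent relaxation of size $R$ and gap at most $\alpha$, and let $t\le m$. We write $\partial U$ for the set of edges with exactly one end in $U$. Label $2m$ non-root facilities by the pairs $(v,\varepsilon)\in[m]\times\{\pm1\}$.

**Solutions.** A *path* is a sequence $\pi=((v_1,\varepsilon_1),\dots,(v_t,\varepsilon_t))$ in which the $v_a$ are distinct. An *assignment* is a vector $\tau\in[t]^D$. The solution $(\pi,\tau)$ opens $r,\pi_1,\dots,\pi_t$ and uses this sequence as its core. It joins each client $j$ directly to $\pi_{\tau_j}$ by a cable of type $K$. Random paths and assignments are always uniform and independent.

**Cuts.** For $j\in D$ and $u\in\{\pm1\}^m$, let
$$U(j,u)=\{j\}\cup\{(v,u_v):v\in[m]\}.$$
The positions of $\pi$ that lie in this set form the set $b(\pi,u)=\{a\in[t]:u_{v_a}=\varepsilon_a\}$.

**Lemma 1** *There are at most $R+1$ terms $\ell$, each given by numbers $A_\ell(\pi,\tau)\in[0,t+1]$ and $B_{\ell,j}(u)\in[0,1]$ with $\max_{j,u}B_{\ell,j}(u)=1$, such that for all $\pi,\tau,j,u$ and $b=b(\pi,u)$,*
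$$\kappa(b)+\lambda_j\mathbf 1[\tau_j\notin b]-\frac1\alpha=\sum_\ell A_\ell(\pi,\tau)B_{\ell,j}(u). \tag{2}$$
*The numbers $\lambda_j\in[0,1]$ and the function $\kappa:2^{[t]}\to[0,t]$ are determined by $(\pi,\tau)$. Moreover, $\kappa(\emptyset)=0$, $\kappa([t])\le1$ and $\kappa(\{a\})\le2$ for all $a$.*

*Proof* Let $U=U(j,u)$. Give length 1 to the edges of $\partial U$ and length 0 to all others. Set $\mu=0$, $d_j=Q$ and $M=Q\delta_K$ for a large integer $Q$, and give the other clients unit demand. In every solution, either the path of $j$ or the core crosses $\partial U$. So the optimum is at least $Q\delta_K$. Dividing (1) by $Q\delta_K$ and letting $Q\to\infty$, we find that every point of $P$ satisfies
$$z(\partial U)+f^j(\partial U)/\delta_K\ge1/\alpha. \tag{3}$$

Now take the representative of $(\pi,\tau)$, and apply condition 2 of Definition 1 to the cut metric of an arbitrary set $W\subseteq V$. Letting $M\to\infty$ shows that $z(\partial W)$ is at most the number of core edges in $\partial W$. Letting $d_j\to\infty$ shows that $f^j(\partial W)$ is at most $\delta_K$, and is zero unless $W$ separates $j$ from $\pi_{\tau_j}$.

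Take $W$ to be a single node and use nonnegativity. It follows that $z$ is supported on edges between core nodes. It also follows that $f^j$ is supported on the edge $j\pi_{\tau_j}$, where its value is $\lambda_j\delta_K$ for some $\lambda_j\in[0,1]$. Hence $z(\partial U)$ is a function $\kappa(b)$ with the stated bounds, and the left side of (2) is the slack of (3) at the representative.

By Farkas' lemma, the slack of (3) on $P$ is a nonnegative combination of the constant 1 and the slacks of the $R$ inequalities (cf. [19]). This gives (2) with nonnegative factors. Discard the terms whose $B$-factor is identically zero, and scale the others so that $\max_{j,u}B_{\ell,j}(u)=1$. The left side of (2) is at most $t+1$, so $A_\ell\le t+1$. □

Let $B:\{\pm1\}^m\to[0,1]$ have mean $w$ and Fourier coefficients $\hat B(S)$, and put $W_k=\sum_{|S|=k}\hat B(S)^2$. Given $\pi$, define the nonnegative function
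$$q(b)=\mathbb E_u[B(u)\mid b(\pi,u)=b]=\sum_{S\subseteq[t]}(-1)^{|S\setminus b|}\,\varepsilon_S\,\hat B(v_S), \tag{4}$$
where $\varepsilon_S=\prod_{a\in S}\varepsilon_a$ and $v_S=\{v_a:a\in S\}$. For every $\pi$, the average of $q$ over all $b\subseteq[t]$ is $w$.

Write $q_{\ell,j}$ and $w_{\ell,j}$ for these objects when $B=B_{\ell,j}$. Averaging (2) gives, for every $b\subseteq[t]$,
$$\kappa(b)+\lambda_j\mathbf 1[\tau_j\notin b]-\frac1\alpha=\sum_\ell A_\ell(\pi,\tau)\,q_{\ell,j}(b). \tag{5}$$
Two features of (5) are essential: $\kappa$ does not depend on $j$, and $q_{\ell,j}$ does not depend on $\tau$.

Put $p=t/m$, so that $\binom tk/\binom mk\le p^k$.

**Lemma 2** *For fixed real numbers $\gamma_S$,*
$$\mathbb E_\pi\Big(\sum_{S\subseteq[t]}\gamma_S\varepsilon_S\hat B(v_S)\Big)^2=\sum_{S\subseteq[t]}\gamma_S^2\,W_{|S|}\Big/\binom m{|S|}.$$

*Proof* The random signs cancel all cross terms, and $v_S$ is a uniform subset of $[m]$ of size $|S|$. □

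### 2.2 Proof of Theorem 1

We use the hyperplane separation method (see [15]). Let $t=\lceil8\alpha\rceil$. For a function $q$ on $2^{[t]}$ with average $\bar q$, define
$$\Gamma(q)=\Big(1-\frac1t\Big)q(\emptyset)+\frac1tq([t])-\frac1t\sum_{a=1}^tq(\{a\}),\qquad \Psi_a(q)=q(\{a\})+\Gamma(q)+\frac{\bar q}{t^2}.$$
The functional $\Psi_{\tau_j}$ imitates the appendix example. Under it, client $j$ finds its facility inside the cut, while the core crosses the cut only to the extent $O(1/t)$.

For $|S|=k$, the value of $\Gamma$ on the function $b\mapsto(-1)^{|S\setminus b|}$ is $(-1)^k(2k-1+(-1)^k)/t$. This is zero for $k\le1$, and at most $2k/t$ in absolute value for all $k$. Since $p\le1/4$, Lemma 2 and Parseval's identity give, for $q$ as in (4),
$$\mathbb E_\pi\Gamma(q)^2\le\sum_{k\ge2}\frac{4k^2}{t^2}p^kW_k\le\frac{16}{m^2}\,\mathbb E B^2\le\frac{16w}{m^2}. \tag{6}$$

The next lemma says that a single term contributes very little negative value. We write $\xi^-=\max\{-\xi,0\}$.

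**Lemma 3** *For every term $\ell$, we have $\mathbb E_{\pi,\tau}\big(\sum_j\Psi_{\tau_j}(q_{\ell,j})\big)^-\le4t^3/m^2$.*

*Proof* Omit the index $\ell$ and fix $\pi$. Let $g_j=\Gamma(q_j)^-$ and $\nu_j=\frac1t\sum_aq_j(\{a\})$. Since $q_j\ge0$, we have $g_j\le\nu_j$. Define
$$\xi_j=g_j\big(q_j(\{\tau_j\})/\nu_j-1\big),$$
with $\xi_j=0$ if $g_j=0$. Then $\Psi_{\tau_j}(q_j)\ge\xi_j+w_j/t^2$.

The ratio $q_j(\{\tau_j\})/\nu_j$ lies in $[0,t]$ and has mean 1. So the $\xi_j$ are independent, have mean zero, and satisfy $\mathbb E\xi_j^2\le tg_j^2$. For $\eta>0$ and real $\xi$ we have $(\eta+\xi)^-\le\xi^2/(4\eta)$. Therefore
$$\mathbb E_\tau\Big(\sum_j\Psi_{\tau_j}(q_j)\Big)^-\le\frac{t^3\sum_jg_j^2}{4\sum_jw_j}.$$
The denominator is positive and does not depend on $\pi$. Now average over $\pi$ and use (6). □

Apply $\Psi_{\tau_j}$ to both sides of (5), and average over $j$, $\pi$ and $\tau$.

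On the left side, the constant contributes at most $-1/\alpha\le-8/t$. The term containing $\lambda_j$ contributes at most $1/(2t^2)\le1/t$. Let $\phi_a$ be the fraction of clients with $\tau_j=a$. For fixed $(\pi,\tau)$, the contribution of $\kappa$ is
$$\sum_a\Big(\phi_a-\frac1t\Big)\kappa(\{a\})+\frac{\kappa([t])}t+\frac{\bar\kappa}{t^2}\le\sum_a\Big|\phi_a-\frac1t\Big|+\frac2t.$$
Here we used $\sum_a(\phi_a-1/t)=0$ and $|\kappa(\{a\})-1|\le1$. Each $\phi_a$ has variance at most $1/(tN)$, so the last sum has expectation at most $\sqrt{t/N}\le1/t$. Altogether, the left side is at most $-4/t$.

By Lemma 3, the right side is at least $-4(R+1)(t+1)t^3/(Nm^2)$. Hence
$$R+1\ge\frac{Nm^2}{t^4(t+1)}\ge\frac{Nm^2}{2t^5},$$
which proves Theorem 1.

### 2.3 Proof of Theorem 2

To obtain the exponent 2, we count terms instead of summing their contributions. For a typical path, only about a $p^2$ fraction of the terms are exceptional. We show that the coefficients of these terms, together with $t$ further numbers, reveal at least $N$ bits about the assignment.

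Set
$$L=\lceil5\ln n\rceil,\qquad t=\lceil1000\alpha L^2\rceil.$$
For small enough $c_0$ we have $tL\le\sqrt m$ and $2tL\le N$. In particular, $pL\le1/2$ and $tpL\le1$. We may assume $R+1\le n^3$, since otherwise there is nothing to prove.

For a function $B$ with mean $w$, put $\tilde w=\max\{w,\mathrm e^{-L}\}$. The hypercontractive inequality [11, Chap. 9] states that $\sum_k\rho^kW_k\le(\mathbb E|B|^{1+\rho})^{2/(1+\rho)}$ for $0\le\rho\le1$. With $\rho=1/L$ and $0\le B\le1$, it gives
$$\sum_kL^{-k}W_k\le\tilde w^{\,2-2/L}\le\mathrm e^2\tilde w^2. \tag{7}$$

Let $\omega_\ell=\sum_j\tilde w_{\ell,j}$. We call term $\ell$ *good* for $\pi$ if
$$\Big|\sum_j\big(q_{\ell,j}(\emptyset)+q_{\ell,j}([t])-2w_{\ell,j}\big)\Big|\le\omega_\ell \tag{8}$$
and
$$\sum_j\sum_a\big|q_{\ell,j}(\{a\})-q_{\ell,j}(\emptyset)\big|\le160L^2\omega_\ell. \tag{9}$$
Otherwise we call it *bad*.

**Lemma 4** *Each term is bad for a random path with probability at most $121(pL)^2$.*

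*Proof* We bound three moments for a single function $B$. Each bound passes to the sum over $j$ by Minkowski's inequality, with $\omega_\ell$ in place of $\tilde w$.

By (4), only sets of even size at least 2 occur in $q(\emptyset)+q([t])-2w$. By Lemma 2 and (7), its second moment is at most
$$4\sum_{k\ge2}p^kW_k\le30(pL)^2\tilde w^2.$$
So (8) fails with probability at most $30(pL)^2$.

For (9), we have
$$q(\{a\})-q(\emptyset)=2\sum_{S\ni a}(-1)^{|S|-1}\varepsilon_S\hat B(v_S).$$
Hence $\sum_a|q(\{a\})-q(\emptyset)|\le X+4Y$, where
$$X=2\sum_a\Big|\sum_{S\ni a,\ |S|\ge3}(-1)^{|S|}\varepsilon_S\hat B(v_S)\Big|,\qquad Y=\sum_{S\subseteq[t],\ 1\le|S|\le2}|\hat B(v_S)|.$$
By the Cauchy–Schwarz inequality, Lemma 2 and (7),
$$\mathbb EX^2\le4t\sum_{k\ge3}kp^kW_k\le12\mathrm e^2t(pL)^3\tilde w^2\le90(pL)^2\tilde w^2.$$
So the sum of $X$ over the clients exceeds $\omega_\ell$ with probability at most $90(pL)^2$.

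We bound $Y$ through its $L$-th moment, as is done for subgraph counts [10]. In the rest of this proof, $S$ ranges over the subsets of $[m]$ of size 1 or 2. We claim that every $J\subseteq[m]$ with $|J|\le2L$ satisfies
$$\sum_S|\hat B(S)|\,p^{|S\setminus J|}\le14L^2\tilde w. \tag{10}$$
To see this, split the sum into four parts, and use the Cauchy–Schwarz inequality, (7) and $pL\sqrt m\le1$.

- At most $3L^2$ sets lie inside $J$, and each contributes at most $w$.
- The singletons outside $J$ contribute at most $p\sqrt{mW_1}\le\mathrm e\tilde w$.
- For each $v\in J$, the pairs with $S\cap J=\{v\}$ contribute at most $p\sqrt{mW_2}\le\mathrm e\tilde w$.
- The pairs disjoint from $J$ contribute at most $p^2m\sqrt{W_2}\le\mathrm e\tilde w$.

The total is at most $(3L^2+(2L+2)\mathrm e)\tilde w$, which proves (10).

A fixed set of $k$ indices lies in $\{v_1,\dots,v_t\}$ with probability at most $p^k$. Applying (10) to $S_L,S_{L-1},\dots,S_1$ in turn, we obtain
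$$\mathbb EY^L\le\sum_{S_1,\dots,S_L}p^{|S_1\cup\dots\cup S_L|}\prod_i|\hat B(S_i)|\le(14L^2\tilde w)^L.$$
So the sum of $Y$ over the clients exceeds $14\mathrm eL^2\omega_\ell$ with probability at most $\mathrm e^{-L}\le(pL)^2$. Since $1+56\mathrm eL^2\le160L^2$, the lemma follows. □

From now on, fix a path $\pi$ whose set $\mathcal B$ of bad terms satisfies
$$|\mathcal B|\le121(R+1)(pL)^2. \tag{11}$$
For each assignment $\tau$ and client $j$, define the list
$$\mathcal L_j(\tau)=\Big\{a\in[t]:\ \kappa(\{a\})-\sum_{\ell\in\mathcal B}A_\ell\,q_{\ell,j}(\{a\})\ge\frac1\alpha\Big\},$$
where $\kappa$ and $A_\ell$ are evaluated at $(\pi,\tau)$.

**Lemma 5** *For every $\tau$, we have $\tau_j\in\mathcal L_j(\tau)$ for all $j$, and $\sum_j|\mathcal L_j(\tau)|\le Nt/2$.*

*Proof* The first claim follows from (5) at $b=\{\tau_j\}$, because the good terms are nonnegative.

For $a\ne\tau_j$, subtract (5) at $\emptyset$ from (5) at $\{a\}$. This gives
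$$\kappa(\{a\})=\sum_\ell A_\ell\big(q_{\ell,j}(\{a\})-q_{\ell,j}(\emptyset)\big).$$
Since $q_{\ell,j}(\emptyset)\ge0$, every $a\in\mathcal L_j(\tau)\setminus\{\tau_j\}$ satisfies
$$\sum_{\ell\notin\mathcal B}A_\ell\,\big|q_{\ell,j}(\{a\})-q_{\ell,j}(\emptyset)\big|\ge1/\alpha.$$
Summing over $j$ and $a$, and using (9), we get
$$\sum_j(|\mathcal L_j(\tau)|-1)\le160\alpha L^2\sum_{\ell\notin\mathcal B}A_\ell\,\omega_\ell.$$

By (8) and $\sum_jw_{\ell,j}\ge\omega_\ell-N\mathrm e^{-L}$, a good term satisfies
$$\omega_\ell\le\sum_j\big(q_{\ell,j}(\emptyset)+q_{\ell,j}([t])\big)+2N\mathrm e^{-L}.$$
The left side of (5) is at most 1 at both $\emptyset$ and $[t]$. Therefore
$$\sum_{\ell\notin\mathcal B}A_\ell\,\omega_\ell\le2N+2N\mathrm e^{-L}(R+1)(t+1)\le3N.$$
It follows that $\sum_j|\mathcal L_j(\tau)|\le N+480\alpha L^2N\le Nt/2$. □

We finish by counting sign patterns, in the spirit of [1]. By Lemma 5 and the AM–GM inequality, any one family of lists $(\mathcal L_j)_{j\in D}$ arises from at most $(t/2)^N$ assignments. There are $t^N$ assignments, so at least $2^N$ different families occur.

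On the other hand, the family is determined by which of $Nt$ fixed affine inequalities hold at the vector
$$\big((\kappa(\{a\}))_{a\in[t]},\ (A_\ell)_{\ell\in\mathcal B}\big)\in\mathbb R^{t+|\mathcal B|}.$$
A system of $k$ affine inequalities in $\mathbb R^d$ has at most $\sum_{i\le d}\binom ki\le(k+1)^d$ truth patterns. Consequently,
$$N\le(t+|\mathcal B|)\log_2(Nt+1)\le(t+|\mathcal B|)L.$$
Since $2tL\le N$, we get $|\mathcal B|\ge N/(2L)$. Now (11) gives
$$R+1\ge\frac{Nm^2}{242\,t^2L^3}=\Omega\Big(\frac{N|F|^2}{\alpha^2\log^7n}\Big),$$
which proves Theorem 2.

*Remark* If positive rational demands are allowed, both lower bounds also hold for the unconnected problem DDFL with $F=\{r\}$ and the two cable types $(\sigma,\delta)=(0,1),(1,0)$. In the statements, $|V\setminus D|$ replaces $|F|$. Take the nodes of $\pi$ from $V\setminus(D\cup\{r\})$, use type 2 along $\pi$ and type 1 on the client edges, and let $x$ play the role of $z$. In Lemma 1, inequality (3) follows by setting $d_j=1$ and letting the other demands tend to 0, with $\delta_1=1$ in place of $\delta_K$. The bounds on the representative follow by letting all demands tend to 0, and by letting $d_j\to\infty$. The remaining arguments use only Lemma 1.

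## 3 A Sparse Relaxation

We divide the clients into groups of at most $s$, where $1\le s\le N$, and give each group one flow per level of the network. All flows run in a fixed graph $H$ of density about $1/s$.

### 3.1 LP Formulation

**Lemma 6** *For $n\ge3$ there is a graph $H$ on $V$, with at most $n+4n^2\ln n/s$ edges, that contains all edges at $r$ and satisfies the following for all disjoint $X,Y\subseteq V\setminus\{r\}$.*

(a) *If $|X|=|Y|=s$, then some edge joins $X$ to $Y$.*

(b) *If $|X|\le8s$ and $|Y|=3s$, then at most $600s\ln n$ edges join $X$ to $Y$.*

*Proof* Include each edge not incident to $r$ independently with probability $\min\{1,4\ln n/s\}$. Property (a) fails with probability at most $n^{2s}n^{-4s}$. In (b), the expected number of edges is at most $96s\ln n$. By the Chernoff bound, (b) fails with probability at most $(n+1)^{11s}2^{-600s\ln n}$. By Markov's inequality, the bound on the total number of edges fails with probability at most $1/2$. These probabilities sum to less than 1. □

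Fix a partition of $D$ into $\lceil N/s\rceil$ groups of size at most $s$. A *block* has the following variables: assignments $h^j_v$ for $j\in D$ and $v\in V$, capacities $\zeta_e$ on the edges of $H$, and a signed flow $\varphi^g$ on $H$ for each group $g$. Its constraints are
$$h^j\ge0,\qquad\sum_{v}h^j_v=1\qquad\forall\,j\in D,$$
$$-\zeta_e\le\varphi^g_e\le\zeta_e\qquad\forall\,g,\ e\in E(H),$$
$$\text{net outflow of }\varphi^g\text{ at }v\ \ge\ h^j_v\qquad\forall\,g,\ j\in g,\ v\ne r.$$
Thus the supply of a group at $v$ must cover the maximum of its members' values, rather than their sum. We set $\zeta_e=0$ outside $H$.

A block has $O(Nn+(N/s)|E(H)|)$ inequalities. Summing the last constraint over $v\in S$ gives
$$\zeta(\partial S)\ge\sum_{v\in S}h^j_v\qquad\forall\,j\in D,\ S\subseteq V\setminus\{r\}. \tag{12}$$

Our relaxation consists of $K+1$ blocks $(h^k,\zeta^k)$, one for each cable type and one for the core. We add the constraints
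$$h^{1,j}_j=1,\qquad h^{K+1,j}_v=0\ \ (v\notin F),\qquad h^{K+1,j}_i\le y_i\ \ (i\in F),\qquad y_r=1.$$
Put $\Delta\sigma_k=\sigma_k-\sigma_{k-1}$ and $\Delta\delta_k=\delta_{k-1}-\delta_k$, where $\sigma_0=\delta_{K+1}=0$. With $\beta\ge1$ as in Lemma 7 below, define
$$z=\frac{\zeta^{K+1}}{2\beta},\qquad x=\frac1{2\beta}\sum_{k=1}^K\Delta\sigma_k\,\zeta^k,\qquad f^j_{jv}=\sum_{k=2}^{K+1}\Delta\delta_k\,h^{k,j}_v\quad(v\ne j), \tag{13}$$
and let $f^j$ be zero on the edges not incident to $j$. The variables $y,z,x,f$ are then nonnegative.

### 3.2 Proof of Theorem 3

#### 3.2.1 Representing Integer Solutions

The main step is to replace an arbitrary tree by capacities on $H$. We use a hierarchy of concentrators, in the sense of Pinsker [13].

**Lemma 7** *There is $\beta=O(s\log^2n)$ such that, for every tree $T$ containing $r$, some capacity vector $\zeta$ on $H$ has the following properties.*

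(i) *Any set of at most $s$ nodes of $T$ can simultaneously send one unit each to $r$.*

(ii) *For every metric $c$, we have $c\cdot\zeta\le\beta\,c(T)$.*

*Proof* List the nodes of $T$ in depth-first order, starting at $r$. In every metric, the resulting path has length at most $2c(T)$. Cut its non-root nodes into consecutive intervals of exactly $6s$ nodes. Give each of the fewer than $6s$ leftover nodes a unit of capacity on its edge to $r$. If there is no interval, we are done. Otherwise, arrange the intervals in order as the leaves of a binary tree of depth at most $\lceil\log_2n\rceil$. Each vertex of this binary tree corresponds to an interval $I$ of the path.

We treat sources at odd and at even positions separately, and add the two capacity vectors. Fix one parity. For each $I$ we construct a set $C_I\subseteq I$ of at most $4s$ nodes with the following property: any set of at most $s$ sources of this parity in $I$ can be routed to *distinct* nodes of $C_I$, using only capacity added for $I$ and its descendants. For a leaf, let $C_I$ consist of its $3s$ nodes of the chosen parity.

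Suppose that $I$ has children $I_1$ and $I_2$, and let $X=C_{I_1}\cup C_{I_2}$. Since $|X|\le8s$ and $|I|\ge12s$, we can choose $Y\subseteq I\setminus X$ with $|Y|=3s$. Add a unit of capacity to every edge of $H$ between $X$ and $Y$.

Write $\mathcal N(S)$ for the set of neighbors of $S$ in $Y$. Let $Z\subseteq X$ be inclusion-maximal subject to $|\mathcal N(Z)|\le|Z|\le2s$. If $|Z|\ge s$, then Lemma 6(a) would give $|\mathcal N(Z)|>2s$. So $|Z|<s$. By maximality, every nonempty $S\subseteq X\setminus Z$ with $|S|\le s$ satisfies $|\mathcal N(Z\cup S)|>|Z|+|S|$, and hence $|\mathcal N(S)|>|S|$. By Hall's theorem, every such $S$ can be matched into $Y$.

Set $C_I=Y\cup Z$. By induction, the sources in $I$ reach distinct nodes of $X$. Those that arrive in $Z$ stay there, and the others are matched into $Y$. This establishes the property for $I$. At the top of the binary tree, join each node of $C_I$ to $r$ with unit capacity. This proves (i).

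An edge inside $I$ is no longer than the subpath spanned by $I$, and intervals of equal depth are disjoint. By Lemma 6(b), the capacity added at one depth for one parity costs at most $600s\ln n\cdot2c(T)$. In addition, we used at most $14s$ unit edges at $r$, each of length at most $2c(T)$. This proves (ii). □

Now take any solution, with core $T^{\mathrm{core}}$ and fixed cable cost $C^{\mathrm{fixed}}$. Since types are nondecreasing along paths, the core and the cables of type at least $k$ form a connected graph. Let $T_k$ be a spanning tree of this graph, for $1\le k\le K+1$. Let $v^k_j$ be the first node on the path of $j$ after which no type below $k$ is used. Then $v^k_j\in T_k$, the node $v^1_j$ is $j$, and $v^{K+1}_j$ is the facility serving $j$.

Keep the vector $y$ of the solution. Let $h^{k,j}$ be the unit vector at $v^k_j$, and obtain $\zeta^k$ from $T_k$ by Lemma 7. In each block, a group has at most $s$ distinct sources, so the required flows exist. This point does not depend on the instance.

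By the triangle inequality, the distance from $j$ to $v^k_j$ is at most the length that $j$ travels on types below $k$. Since $\sum_{k>i}\Delta\delta_k=\delta_i$, the value $c\cdot f^j$ is at most the true routing cost of $j$ per unit of demand. Also,
$$M\,c\cdot z+c\cdot x\le\frac12\Big(Mc(T^{\mathrm{core}})+\sum_{k=1}^K\Delta\sigma_k\,c(T_k)\Big)\le\frac12\big((M+\sigma_K)c(T^{\mathrm{core}})+C^{\mathrm{fixed}}\big).$$
Because $\sigma_K<M$, this is at most the true core and fixed cost. So the point is a representative.

#### 3.2.2 Rounding

We use two known results, in which the hidden constants are absolute. We write $c(j,S)$ for the distance from $j$ to a node set $S$.

**Lemma 8** (Gupta et al. [9]; see also [17]) *Let $r\in F'\subseteq V$, and let $M'$ and $d'_j$ be positive weights. Suppose that each $h^j$ is a probability vector on $F'$ with $h^j\le y$, that $y_r=1$, and that $\zeta\ge0$ satisfies (12). Then there are a set $F_0\subseteq F'$ containing $r$ and a tree $T$ containing $F_0$ such that*
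$$\mu(F_0)+M'c(T)+\sum_jd'_j\,c(j,F_0)=O\Big(\mu\cdot y+M'c\cdot\zeta+\sum_{j,v}d'_j\,c_{jv}h^j_v\Big).$$

**Lemma 9** (Goel and Post [7]; see [20, Lemma 3]) *Let $F_0\subseteq V$. Consider finitely many pairs $(\theta,T)$, where $\theta>0$ and $T$ is a tree meeting $F_0$. There is one forest routing all demands to $F_0$ whose edge loads $D_e$ satisfy, for every pair,*
$$\sum_ec_e\min\{D_e,\theta\}=O\Big(\theta\,c(T)+\sum_jd_j\,c(j,F_0\cup V(T))\Big).$$

Fix an instance and a point of our relaxation with value $\mathrm{val}$. Put $\Lambda_k=\sum_{j,v}d_jc_{jv}h^{k,j}_v$. By (13), the quantity
$$\Phi=\big(\mu\cdot y+M\,c\cdot\zeta^{K+1}+\delta_K\Lambda_{K+1}\big)+\sum_{k=2}^K\big(\Delta\sigma_k\,c\cdot\zeta^k+\Delta\delta_k\Lambda_k\big)+\sigma_1\,c\cdot\zeta^1$$
is at most $2\beta\,\mathrm{val}$. We construct a solution in four steps.

1. Apply Lemma 8 to block $K+1$, with $F'=F$, $M'=M$ and $d'_j=\delta_Kd_j$. This gives the open set $F_0$ and the core. If $\delta_K=0$, simply take $F_0=\{r\}$ and an empty core.
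2. For $2\le k\le K$, apply Lemma 8 to block $k$, with $F'=V$, zero opening costs, $y\equiv1$, $M'=\Delta\sigma_k$ and $d'_j=\Delta\delta_kd_j$. This gives a tree $T'_k$ containing $r$.
3. By (12), the vector $\zeta^1$ is feasible for the cut relaxation of the Steiner tree problem on $D\cup\{r\}$. That relaxation has gap at most 2 [8], so there is such a tree $T'_1$ with $c(T'_1)\le2\,c\cdot\zeta^1$.
4. Apply Lemma 9 to the pairs $(1,T'_1)$, $(\theta_k,T'_k)$ for $2\le k\le K$, and $(\sum_jd_j,\{r\})$. On every used edge, install the cheapest cable for its load, breaking ties toward the smaller type. Loads are nondecreasing toward $F_0$, so the types are too.

#### 3.2.3 Analysis

Since the catalogue is irredundant, every integer load $D_e\ge1$ satisfies
$$\min_k(\sigma_k+\delta_kD_e)=\sigma_1\min\{D_e,1\}+\sum_{k=2}^K\Delta\delta_k\min\{D_e,\theta_k\}+\delta_KD_e.$$
Add the guarantees of Lemma 9 with weights $\sigma_1$, $\Delta\delta_k$ and $\delta_K$, respectively. The access network then costs
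$$O\Big(\sum_{k=1}^K\Delta\sigma_k\,c(T'_k)+\sum_{k=2}^K\Delta\delta_k\sum_jd_j\,c(j,V(T'_k))+\delta_K\sum_jd_j\,c(j,F_0)\Big).$$
By Steps 1–3, this cost and the opening and core costs are all $O(\Phi)$. Hence the gap is $O(\beta)$, which is at most $Cs\log^2n$ for an absolute constant $C$. By Lemma 6, the size is
$$O\big(KNn+KNn^2\log n/s^2\big).$$

If $\alpha\ge C\log^2n$, take $s=\lfloor\alpha/(C\log^2n)\rfloor$, which gives the size claimed in Theorem 3.

For smaller $\alpha$, take $s=1$ and let $H$ be the complete graph. The conclusion of Lemma 7 then holds with $\beta=1$, by taking $\zeta$ to be the incidence vector of $T$. The gap is at most an absolute constant $\alpha_0$. The size is $O(KNn^2)$, which is within the claimed bound for such $\alpha$. This proves Theorem 3.

## 4 Conclusions

Consider a fixed irredundant catalogue with positive incremental costs and $\Omega(n)$ facilities. We have shown that the flow relaxation of [6] has optimal size, up to a constant factor, among cost-independent relaxations with constant gap. In the range covered by Theorems 2 and 3, accepting a gap of $\alpha$ saves a factor of $\alpha^2$, and no more, up to logarithms.

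Two questions remain. First, our lower bounds do not grow with $K$, and we do not know whether the factor $K$ in the upper bounds is necessary. Second, Theorem 3 relies on representatives that differ from the integer solutions. For ConFL with $N=\Theta(|F|)$, suppose that a relaxation must contain the incidence vector of every solution with direct client connections. Is the best possible saving then about $\alpha$, or still $\alpha^2$?
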